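\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\rd}{{\rm d}}
\newcommand{\vecx}{{\mathbf x}}
\newcommand{\vecw}{{\mathbf w}}
\newcommand{\vece}{{\mathbf e}}
\newcommand{\vecz}{{\mathbf z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\Dopt}{\Delta_{\rm opt}}
\newcommand{\Deq}{\Delta_{\rm eq}}
\newcommand{\Dav}{\Delta_{\rm av}}

\begin{document}
\title{Maximum entropy of high-dimensional Gaussian mixtures\\ between capacity and the critical rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a mixture of $q$ Gaussians in $\mathbb R^n$ with common covariance $\sigma^2\mathbf 1$, whose means have average squared norm at most $n\mu\sigma^2$. Its entropy falls short of the entropy of a Gaussian with covariance $(1+\mu)\sigma^2\mathbf 1$. We determine the smallest possible deficit, over all means and all weights, up to a factor $1+o(1)$. The result holds for every fixed $\mu>0$, as $n\to\infty$ with $\ln q=nR+\mathcal O(1)$, when $R$ lies strictly between the capacity $\frac12\ln(1+\mu)$ and the critical rate $\frac12\ln(1+2\mu)+\frac{\mu}{2(1+2\mu)}$. For equal weights we show that, on an interval of rates above capacity, the smallest deficit is asymptotically equal to the average deficit for i.i.d.\ Gaussian means. At rates just above capacity, unequal weights do exponentially better than equal ones.
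\end{abstract}

\section{Introduction}

\subsection{Gaussian Mixtures of Maximum Entropy}
Let $g$ be the centered Gaussian density on $\mathbb R^n$ with covariance $\sigma^2\mathbf 1$. We study mixtures
\begin{equation}\label{mix}
f(\vecx)=\sum_{j=1}^q p_j\,g(\vecx-\vecw_j)
\end{equation}
under the power constraint
\begin{equation}\label{power}
\sum_{j=1}^q p_j\vecw_j^2\le n\mu\sigma^2 .
\end{equation}
The differential entropy $h(f)=-\int f\ln f$ has two standard upper bounds \cite{huber},
\begin{equation}\label{twobounds}
h(f)\le \frac n2\ln 2\pi e\sigma^2+\ln q,
\qquad
h(f)\le h_{\rm G}\equiv\frac n2\ln 2\pi e(1+\mu)\sigma^2 .
\end{equation}
They cross at $\ln q=nC$, where $C=\frac12\ln(1+\mu)$. For larger $q$ the Gaussian bound is the relevant one, but no finite mixture attains it. We ask how close one can get with $q$ components.

In communications, the smallest deficit $h_{\rm G}-h(f)$ is the capacity lost in $n$ uses of a Gaussian channel when the input may take only $q$ values. The question is also closely related to the best approximation of a wide Gaussian by $q$ narrow ones in relative entropy. This is the soft covering, or channel resolvability, problem on which secrecy proofs for wiretap channels rest.

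\subsection{Related Work}
Joudeh and \v{S}kori\'c \cite{JS} take equal weights and i.i.d.\ Gaussian means, and expand the \emph{average} entropy $h(\mathbf X|\hat{\mathbf W})$ to second order in $\mu$. Their expansion requires $n\mu$ to be small. They discuss both bounds \eqref{twobounds} as benchmarks, which raises the question how far the average lies from the true maximum. Bounds and approximations for a given mixture can be found in \cite{huber,KT,JS2,lee}; these works do not optimize over the mixture.

For $n=1$, Wu and Verd\'u \cite{WV} showed that the smallest deficit decays exponentially in $q$, with Gauss quadrature as the construction. Ma, Wu and Yang \cite{MWY} obtained approximation rates for more general targets. Scalar problems with an amplitude or entropy constraint are treated in \cite{BD,GST}. Products of a fixed scalar constellation have a deficit proportional to $n$, so they are far from optimal when $q=e^{nR}$ with $R>C$ fixed.

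For such rates, random codes give an exponentially small deficit. This line of work goes back to Wyner \cite{wyner}, Han and Verd\'u \cite{HV}, and Hayashi \cite{hayashi}. For discrete channels, the exact exponent of the \emph{ensemble average} is known, both for relative entropy \cite{PTM} and for total variation \cite{YC}. Much less is known about the \emph{best} code. He, Pradhan and Winter \cite{HPW} consider discrete channels and total variation. They show that random coding can be suboptimal and propose non-uniform message distributions. Above the mutual information they obtain the exact exponent for noiseless channels and bounds for noisy ones. To our knowledge, the optimal exponent for the Gaussian channel was not known at any rate $R>C$. In channel coding, the corresponding result is Shannon's determination of the error exponent between a critical rate and capacity \cite{shannon}.

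\subsection{Contributions}
Throughout, $\mu>0$ is fixed, $n\to\infty$, and $\ln q=nR+\mathcal O(1)$.

Our main result, Theorem \ref{freetheo}, gives the smallest deficit $\Dopt$ over all means and weights up to a factor $1+o(1)$, for
\begin{equation}\label{range}
C<R<R_{\rm cr}\equiv\frac12\ln(1+2\mu)+\frac{\mu}{2(1+2\mu)} .
\end{equation}
In particular, in this range,
\begin{equation}\label{exponent}
\lim_{n\to\infty}-\frac1n\ln\Dopt=\max_{0\le\lambda\le1}\lambda\Big[R-\frac12\ln\big(1+(1+\lambda)\mu\big)\Big].
\end{equation}

For equal weights, Theorem \ref{avtheo} evaluates the average deficit $h_{\rm G}-h(\mathbf X|\hat{\mathbf W})$ of the model of \cite{JS} up to a factor $1+o(1)$, for $C<R<C+\mu$. Theorem \ref{eqtheo} shows that this average is asymptotically the minimum over all equal-weight mixtures, on a nonempty interval of rates starting at $C$. For $\mu\le1/16$ the interval is all of $(C,C+\mu)$. Corollary \ref{shaping} shows that, just above capacity, equal weights have a strictly smaller exponent than \eqref{exponent}.

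The upper bounds come from random coding with importance sampling. The new part is the lower bound, which holds for every configuration and has the same constant.

\section{Deriving the Bounds}

\subsection{Notation}
Boldface letters denote vectors in $\mathbb R^n$. Deficits are scale invariant, so we set $\sigma=1$. We write
\begin{equation}
N=\frac n2,\qquad r=\frac{\mu}{1+\mu},\qquad \phi(t)=t\ln t-t+1,\qquad \eta(t)=\phi(1+t).
\end{equation}
On $t>0$, the ratio $\eta(t)/t$ is increasing and $\eta(t)/t^2$ is decreasing. In particular, $\eta$ is superadditive. The centered Gaussian density with covariance $(1+\mu)\mathbf 1$ is denoted by $\bar f$.

To a mean $\vecw$ we attach the radial variable $a=\vecw^2/(2\mu)$. If $\vecw$ is centered Gaussian with covariance $\mu u\mathbf 1$, then $a$ has the Gamma law $\Gamma_u$ with shape $N$ and scale $u$. We put $\Gamma=\Gamma_1$ and
\begin{equation}\label{xidef}
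\Lambda_u(a)=\frac{\rd\Gamma_u}{\rd\Gamma}=u^{-N}e^{(1-1/u)a},\qquad \xi=\frac{a-uN}{u\sqrt N}.
\end{equation}
Under $\Gamma_u$, the variable $\xi$ converges in law to a standard normal variable, which we call $\Xi$. The symbol $\sim$ means that the ratio of the two sides tends to 1.

\subsection{Starting Point}
For any mixture \eqref{mix} we have
\begin{equation}\label{gapD}
h_{\rm G}-h(f)=D(f\|\bar f)+\frac{n\mu-\sum_jp_j\vecw_j^2}{2(1+\mu)} .
\end{equation}
Let $\Dopt$ be the infimum of $h_{\rm G}-h(f)$ under \eqref{power}, and let $\Deq$ be the same infimum with $p_j=1/q$. Let $D_{\rm opt}$ and $D_{\rm eq}$ be the corresponding infima of $D(f\|\bar f)$, taken \emph{without} the constraint \eqref{power}. By \eqref{gapD}, $D_{\rm opt}\le\Dopt$ and $D_{\rm eq}\le\Deq$. For equal weights and i.i.d.\ centered Gaussian means of covariance $\mu\mathbf 1$, we define
\begin{equation}
\Dav=h_{\rm G}-h(\mathbf X|\hat{\mathbf W})=\EE\, D(f\|\bar f).
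\end{equation}
The relative entropy can be written as
\begin{equation}\label{Ldef}
D(f\|\bar f)=\int\bar f\,\phi(F),\qquad F=\sum_jp_jL_{\vecw_j},\qquad
L_\vecw(\vecx)=(1+\mu)^Ne^{\vecw\cdot\vecx-\frac12\vecw^2-\frac r2\vecx^2},
\end{equation}
where $L_\vecw(\vecx)=g(\vecx-\vecw)/\bar f(\vecx)$. A single component that forms a peak on top of a flat background $F=1$ has the cost
\begin{equation}\label{Psidef}
\Psi(p,\vecw)=\int\bar f\,\eta(pL_\vecw).
\end{equation}
The argument has four steps.
\begin{itemize}
\item We evaluate the cost of one component (Lemma \ref{onelemma}).
\item We show that the other components cannot cancel a peak by leaving a dip under it. Hence the costs add up, in any configuration (Theorem \ref{raytheo}).
\item The total cost is dominated by means of atypically large norm, whose total weight is exponentially small. We show that a good mixture cannot do without them (Theorem \ref{rigidtheo}).
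\item We show that random mixtures pay no more than the sum of the costs (Proposition \ref{randprop}).
\end{itemize}
It then remains to optimize the weights.

\subsection{The Cost of One Component}
We parametrize the rate by $\lambda\in(0,1)$ and put
\begin{equation}
c=1+\lambda r,\qquad k=\frac{\lambda(1+\lambda)r}{c},\qquad k'=1-\frac{1-r}{c^2},\qquad k''=\frac{2r(1-r)}{c^3},
\end{equation}
where primes are derivatives in $\lambda$. Free and equal weights are treated together, with the following parameters.
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.7}
\begin{array}{c|c|c}
 & \text{free weights} & \text{equal weights}\\ \hline
R & C+\frac12\ln c+\frac{\lambda r}{2c} & C+\frac{\lambda r}{1-\lambda^2r}\\
Z & q^{-\lambda}\,[c(1+\mu)]^{\lambda N} & q^{-\lambda}(1+\mu)^{\lambda N}(1-\lambda^2r)^{-N}\\
E & \frac{\lambda^2r}{2c} & \frac{\lambda^2r}{1-\lambda^2r}+\frac12\ln(1-\lambda^2r)\\
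u & c & \frac{c}{1-\lambda^2r}\\
\Pi(\vecw) & \Lambda_c(a) & 1\\
\gamma & \frac{(1+\lambda)r}{c} & k'u
\end{array}
\end{equation}
As $\lambda$ runs over $(0,1)$, the rate $R$ increases through $(C,R_{\rm cr})$ in the first column and through $(C,C+\mu)$ in the second. In both columns $Z=e^{-nE+\mathcal O(1)}$, and we set $V=r^2/c^2+k''u$. We also need
\begin{equation}
\kappa_A=\int_{1/A}^A\frac{\eta(t)}{t^{2+\lambda}}\,\rd t,\qquad
\kappa=\lim_{A\to\infty}\kappa_A=\frac1{\lambda(1+\lambda)}\int_0^\infty\frac{t^{-\lambda}}{1+t}\,\rd t=\frac{\pi}{\lambda(1+\lambda)\sin\pi\lambda}.
\end{equation}
For $A>1$ and $\delta>0$, let $\Psi_{A,\delta}(p,\vecw)$ be the integral \eqref{Psidef} restricted to the points $\vecx$ with
\begin{equation}\label{good}
\frac1A\le pL_\vecw(\vecx)\le A,\qquad \vecx^2\ge(1+\delta)(1+\mu)n,\qquad \frac{\vecw\cdot\vecx}{|\vecx|}-r|\vecx|\ge\delta\sqrt n .
\end{equation}
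The last condition says that $L_\vecw$ rises steeply along the ray from the origin through $\vecx$.

\begin{lemma}\label{onelemma}
Take either column of \eqref{table}, and let $p=y/(q\Pi(\vecw))$. Uniformly for $\xi$ and $\ln y$ in bounded sets,
\begin{equation}\label{onecost}
\Psi(p,\vecw)=\frac{Z}{\sqrt{2\pi NV}}\,\frac{\Lambda_u(a)\,y^{1+\lambda}}{q\,\Pi(\vecw)}\Big[\kappa\,e^{-\gamma^2\xi^2/(2V)}+o(1)\Big].
\end{equation}
For all $\vecw$ and all $y>0$, the factor in brackets is at most a constant depending only on $\mu$ and $\lambda$. Moreover, there is $\delta=\delta(\mu,\lambda)>0$ such that, for every fixed $A$, Equation \eqref{onecost} holds for $\Psi_{A,\delta}$ with $\kappa_A$ in place of $\kappa$.
\end{lemma}
\begin{proof}
See Appendix \ref{oneapp}.
\end{proof}

\subsection{Peaks Cannot Be Cancelled}
A positive combination of the functions $L_\vecw$ is log-convex up to the factor $e^{-r\vecx^2/2}$. This elementary fact is also central to \cite{EL}. Peaks rise over distances of order $n^{-1/2}$, on which the curvature of that factor is negligible. A background that is flat just before a peak therefore cannot drop under it.

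\begin{theorem}\label{raytheo}
Fix $\mu,\delta,\varepsilon>0$ and $A>1$. For all sufficiently large $n$, every finite mixture \eqref{mix} satisfies
\begin{equation}
\sum_j\Psi_{A,\delta}(p_j,\vecw_j)\le(1+\varepsilon)\,D(f\|\bar f).
\end{equation}
The number of components is arbitrary, and the means need not be distinct.
\end{theorem}
\begin{proof}
See Appendix \ref{rayapp}.
\end{proof}

\subsection{Rigidity of the Radial Distribution}
Let $P$ be the probability measure with mass $p_j$ at $a_j=\vecw_j^2/(2\mu)$. If $f$ is close to $\bar f$, then $P$ should resemble $\Gamma$. We need this far out in the tail, at $a\approx uN$, with relative error $o(1)$.

\begin{theorem}\label{rigidtheo}
Fix any $u>1$ and $E>0$, and put $v=1+(u-1)/r$ and $\vartheta=(u-1)^2/(4u)$. Assume one of the following:
\begin{itemize}
\item[(a)] $v-1-\ln v<2E$;
\item[(b)] $r\le\frac12$, $\vartheta\le\frac1{24}$ and $\vartheta\ln(12/r^2)<E$.
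\end{itemize}
Then, for every sequence of mixtures with $D(f\|\bar f)\le e^{-nE+o(n)}$ and every continuous $\psi\ge0$ of compact support,
\begin{equation}\label{rigid}
\liminf_{n\to\infty}\int\psi(\xi)\,\Lambda_u\,\rd P\ge\EE\,\psi(\Xi).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{rigidapp}.
\end{proof}

Under (a), the relevant tail of $P$ can be read off from a tail of $f$ that is still accurate. For small $\mu$ that tail of $f$ is too improbable to be controlled. Case (b) instead uses the exponential accuracy of $f$ in the bulk, together with the positivity of $P$. It is an approximate version of the Chebyshev--Markov--Stieltjes principle that many moments determine a positive measure in the region occupied by the zeros of its orthogonal polynomials \cite{szego}.

\subsection{Random Mixtures}
The next lemma sharpens a standard estimate from channel resolvability \cite{hayashi,HK}, so that the leading constant is the correct one.

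\begin{lemma}\label{sumlemma}
Let $t_1,\dots,t_q\ge0$ be independent, with $\sum_j\EE t_j=1$, and let $d=\sum_j\EE\,\eta(t_j)$. Then, for an absolute constant $K$,
\begin{equation}
\EE\,\phi\Big(\sum_jt_j\Big)\le d+Kd\min(d,1).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{sumapp}.
\end{proof}

For free weights, let $\varpi$ be a continuous function on $\mathbb R$, bounded above and away from zero, with $\EE\varpi(\Xi)=1$. For equal weights, let $\varpi=1$. We draw $q$ independent means whose density, relative to the centered Gaussian law of covariance $\mu\mathbf 1$, is $\tilde\Pi=\Pi\,\varpi(\xi)/z_n$. Here $z_n\to1$ is a normalization constant. We give them the weights $p_j=1/(q\tilde\Pi(\vecw_j))$, which sum to 1 on average, and define $F$ by \eqref{Ldef}. For equal weights this is the model of \cite{JS}.

\begin{proposition}\label{randprop}
Take either column of \eqref{table}, and let
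\begin{equation}\label{Tvarpi}
T(\varpi)=\frac{\kappa Z}{\sqrt{2\pi NV}}\;\EE\Big[\varpi(\Xi)^{-\lambda}e^{-\gamma^2\Xi^2/(2V)}\Big].
\end{equation}
Then $\EE\int\bar f\phi(F)\le(1+o(1))T(\varpi)$. Furthermore, $\Dopt\le(1+o(1))T(\varpi)$ for free weights, and $\Deq\le(1+o(1))T(1)$ for equal weights if $R>2E$.
\end{proposition}
\begin{proof}
See Appendix \ref{randapp}.
\end{proof}

\section{Free Weights}

\begin{theorem}\label{freetheo}
Fix $\mu>0$ and $\lambda\in(0,1)$. Let $\ln q=nR+\mathcal O(1)$ with
\begin{equation}
R=\frac12\ln\big(1+(1+\lambda)\mu\big)+\frac{\lambda\mu}{2(1+(1+\lambda)\mu)} .
\end{equation}
Then, as $n\to\infty$,
\begin{equation}\label{freeeq}
\Dopt\sim D_{\rm opt}\sim
\frac{\pi}{\lambda(1+\lambda)\sin\pi\lambda}\;
\frac{1+\lambda r}{\sqrt{\pi n\,r(2-r)}}
\left(\frac{2-r}{2+\lambda r}\right)^{\frac{1+\lambda}2}
\frac{\big(1+(1+\lambda)\mu\big)^{n\lambda/2}}{q^\lambda}.
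\end{equation}
\end{theorem}

\begin{proof}
We use the first column of \eqref{table}, noting that $c(1+\mu)=1+(1+\lambda)\mu$. Here $V=r(2-r)/c^2$ and $\gamma^2/V=(1+\lambda)\beta$, where $\beta=(1+\lambda)r/(2-r)$. The right-hand side of \eqref{freeeq} equals
\begin{equation}
T=\frac{\kappa Z}{\sqrt{2\pi NV}}\,(1+\beta)^{-\frac{1+\lambda}2}.
\end{equation}
Let $\varpi_*(\xi)=\sqrt{1+\beta}\,e^{-\beta\xi^2/2}$, so that $\EE\varpi_*(\Xi)=1$.

\emph{Upper bound.} Substituting $\varpi_*$ in \eqref{Tvarpi} gives $T$. Proposition \ref{randprop} with $\varpi=(1-\varepsilon)\varpi_*+\varepsilon$ therefore gives $\limsup\Dopt/T\le(1-\varepsilon)^{-\lambda}$. Let $\varepsilon\to0$.

\emph{Lower bound.} Choose mixtures with $D(f\|\bar f)\le D_{\rm opt}+T/n$. By the upper bound, $D(f\|\bar f)\le e^{-nE+o(n)}$. We first check that Theorem \ref{rigidtheo} applies. We have $v=1+\lambda$ and $\vartheta=\lambda^2r^2/(4c)=rE/2$. If $r\ge\frac12$, then (a) holds, because
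\begin{equation}
\lambda-\ln(1+\lambda)<\frac{\lambda^2}{2+\lambda}\le\frac{\lambda^2r}{1+\lambda r}=2E .
\end{equation}
If $r\le\frac12$, then (b) holds. Indeed $\vartheta\le\frac1{24}$, and $r\ln(12/r^2)$ is increasing on $(0,\frac12]$, with final value $\frac12\ln48<2$.

Write $p_j=y_j/(q\Lambda_c(a_j)\varpi_*(\xi_j))$. Let $\psi$ be continuous with compact support and $0\le\psi\le1$, and consider the components with $\xi_j$ in its support. The function $\varpi_*$ was chosen to cancel the dependence on $\xi$ in \eqref{onecost}. Thus, uniformly for $\frac{\lambda}{1+\lambda}\le y_j\le6$,
\begin{equation}\label{flatcost}
\Psi_{A,\delta}(p_j,\vecw_j)=(1+o(1))\,\frac{\kappa_A}{\kappa}\,\frac Tq\,y_j^{1+\lambda}.
\end{equation}
For these components we use $y^{1+\lambda}\ge(1+\lambda)y-\lambda$. If $y_j<\frac\lambda{1+\lambda}$, this linear function is negative. If $y_j>6$, we split the component into $\lfloor y_j/3\rfloor$ equal parts with the same mean, which does not change $f$. Each part has $y\in[3,6]$, so \eqref{flatcost} applies to it, and $y^{1+\lambda}\ge3^\lambda y\ge(1+\lambda)y$. Theorem \ref{raytheo}, applied to the split mixture, gives
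\begin{align}
\frac{D(f\|\bar f)}{T}&\ge(1-o(1))\,\frac{\kappa_A}{\kappa}\,\frac1q\sum_{j=1}^q\psi(\xi_j)\big[(1+\lambda)y_j-\lambda\big]_+\nonumber\\
&\ge(1-o(1))\,\frac{\kappa_A}{\kappa}\Big[(1+\lambda)\int\psi(\xi)\varpi_*(\xi)\Lambda_c\,\rd P-\lambda\Big].
\end{align}
By \eqref{rigid}, the lower limit of the integral is at least $\EE[\psi(\Xi)\varpi_*(\Xi)]$. Letting $\psi\uparrow1$ and $A\to\infty$ gives $\liminf D_{\rm opt}/T\ge1$. Since $D_{\rm opt}\le\Dopt$, the proof is complete.
\end{proof}

The rate in Theorem \ref{freetheo} is the derivative of the convex function $\frac\lambda2\ln(1+(1+\lambda)\mu)$, so \eqref{exponent} follows.

\section{Equal Weights}

\begin{theorem}\label{avtheo}
Fix $\mu>0$ and $\lambda\in(0,1)$. Let $\ln q=nR+\mathcal O(1)$ with $R=C+\lambda r/(1-\lambda^2r)$. Then, as $n\to\infty$,
\begin{equation}\label{aveq}
\Dav\sim
\frac{\pi}{\lambda(1+\lambda)\sin\pi\lambda}\;
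\frac{1-\lambda^2r}{\sqrt{2\pi n\,r(1+\lambda^2r)}}\;
\frac{(1+\mu)^{n\lambda/2}}{q^\lambda\,(1-\lambda^2r)^{n/2}} .
\end{equation}
\end{theorem}
\begin{proof}
We use the second column of \eqref{table}, in which $u=1/(1-k)$. Differentiating the identity $-\ln c-\ln(1-k)=-\ln(1-\lambda^2r)$ twice gives
\begin{equation}
V+\gamma^2=\frac{2r(1+\lambda^2r)}{(1-\lambda^2r)^2}.
\end{equation}
Hence $T(1)=\kappa Z/\sqrt{2\pi N(V+\gamma^2)}$ is the right-hand side of \eqref{aveq}, and Proposition \ref{randprop} gives the upper bound.

Let $0\le\psi\le1$ be continuous with compact support. By Theorem \ref{raytheo} and Lemma \ref{onelemma} with $y=1$, we have, uniformly over all equal-weight mixtures,
\begin{equation}\label{eqlower}
D(f\|\bar f)\ge(1-o(1))\,\frac{\kappa_AZ}{\sqrt{2\pi NV}}\int\psi(\xi)\,e^{-\gamma^2\xi^2/(2V)}\Lambda_u\,\rd P .
\end{equation}
For i.i.d.\ Gaussian means, the average of $P$ is $\Gamma$. We take expectations, let $n\to\infty$, and then let $\psi\uparrow1$ and $A\to\infty$.
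\end{proof}

\begin{theorem}\label{eqtheo}
For every $\mu>0$ there is $\lambda_0\in(0,1]$ such that, in the setting of Theorem \ref{avtheo} with $0<\lambda<\lambda_0$,
\begin{equation}
\Deq\sim D_{\rm eq}\sim\Dav .
\end{equation}
For $\mu\le\frac1{16}$ one can take $\lambda_0=1$.
\end{theorem}
\begin{proof}
Suppose that $R>2E$ and that (a) or (b) holds. Proposition \ref{randprop} gives $D_{\rm eq}\le\Deq\le(1+o(1))T(1)$. Theorem \ref{rigidtheo} then applies to equal-weight mixtures with $D(f\|\bar f)\le D_{\rm eq}+T(1)/n$. Inserting \eqref{rigid} in \eqref{eqlower}, and letting $\psi\uparrow1$ and $A\to\infty$, gives $\liminf D_{\rm eq}/T(1)\ge1$.

It remains to check the hypotheses. From \eqref{table},
\begin{equation}
E\ge\frac{\lambda^2r}{2(1-\lambda^2r)},\qquad
\vartheta=\frac{\lambda^2(1+\lambda)^2r^2}{4c\,(1-\lambda^2r)}\le\frac{(1+\lambda)^2r}{2}\,E .
\end{equation}
Let $\lambda\to0$. Then $E\sim\lambda^2r/2$ and $R>C$, so eventually $R>2E$. If $r>\frac12$, then (a) eventually holds, since $v-1-\ln v\sim\lambda^2/2$. If $r\le\frac12$, then (b) eventually holds, since $\vartheta\to0$ and $r\ln(12/r^2)<2$.

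Now let $\mu\le\frac1{16}$, so that $r\le\frac1{17}$, and let $\lambda\in(0,1)$ be arbitrary. Then $r\ln(12/r^2)\le\frac1{17}\ln3468<\frac12$ and $\vartheta\le r^2/(1-r)<\frac1{24}$, so (b) holds. Finally, $C\ge r/2$ and $\ln(1-\lambda^2r)\le-\lambda^2r$ give $R-2E\ge r/2-r^2/(1-r)>0$.
\end{proof}

\begin{corollary}\label{shaping}
For every $\mu>0$ and every fixed $R>C$ sufficiently close to $C$, the ratio $\Dopt/\Deq$ tends to zero exponentially in $n$. For $\mu\le\frac1{16}$ this holds on the whole range \eqref{range}.
\end{corollary}
\begin{proof}
By Theorems \ref{avtheo} and \ref{eqtheo}, the exponent of $\Deq$ is the maximum over $\lambda\in[0,1]$ of $\lambda(R-C)+\frac12\ln(1-\lambda^2r)$, which is attained at some $\lambda>0$. By \eqref{exponent}, the exponent of $\Dopt$ is the maximum of $\lambda(R-C)-\frac\lambda2\ln(1+\lambda r)$. For $\lambda>0$ we have $\lambda\ln(1+\lambda r)<\lambda^2r<-\ln(1-\lambda^2r)$. For the last statement, note that $R_{\rm cr}\le C+r<C+\mu$.
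\end{proof}

\section{Discussion}
The average entropy of \cite{JS} was introduced as a tractable substitute for the entropy of a given mixture. In the range of Theorem \ref{eqtheo} it is also extremal. No arrangement of equally weighted means, however structured, reduces the exponentially small deficit by a fixed factor.

Free weights change the picture. In the mixtures that approach \eqref{freeeq}, almost all means have squared norm close to $n\mu(1+\lambda r)$, which exceeds the power budget. The weights, which decay essentially like a Gaussian in $|\vecw|$, restore the correct radial distribution. Thus most components are spent on a region of exponentially small weight, where peaks are most expensive. In the language of constellation design, geometric shaping alone is exponentially worse than geometric and probabilistic shaping combined, at the rates of Corollary \ref{shaping}.

Our results are asymptotic, and the optimal mixtures are obtained by a random construction. We have not determined the largest possible $\lambda_0$ for $\mu>\frac1{16}$. We also leave open the asymptotics of $\Dopt$ for $R\ge R_{\rm cr}$. At $\lambda=1$ the integral defining $\kappa$ diverges at $t=0$, so the cost of a component moves to points where it is much smaller than the background. Theorem \ref{raytheo} does not exclude cancellations there.

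\appendix

\section{Proof of Lemma \ref{onelemma}}\label{oneapp}
We use exponential tilting and a local limit theorem, as in \cite{BR}. A Gaussian integral gives
\begin{equation}
M(\vecw)\equiv\int\bar fL_\vecw^{1+\lambda}=(1+\mu)^{\lambda N}c^{-N}e^{ka}.
\end{equation}
We have $k=(1+\lambda)(1-1/c)$ and $1-k=(1-\lambda^2r)/c$. Hence, in both columns of \eqref{table},
\begin{equation}\label{id1}
(q\Pi)^{-\lambda}M=Z\Lambda_u .
\end{equation}
Let $\tilde\EE$ denote expectation for the density $\bar fL_\vecw^{1+\lambda}/M$. Under this density,
\begin{equation}\label{tilted}
\vecx=\frac{1+\lambda}{c}\,\vecw+\frac{\vecz}{\sqrt c},
\end{equation}
with $\vecz$ standard normal. The function $H(s)=\eta(e^s)e^{-(1+\lambda)s}$ is bounded and has integral $\kappa$, and
\begin{equation}\label{PsiH}
\Psi(p,\vecw)=p^{1+\lambda}M\;\tilde\EE H(\ln pL_\vecw)=\frac{Z\Lambda_u\,y^{1+\lambda}}{q\Pi}\;\tilde\EE H(\ln pL_\vecw).
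\end{equation}
The mean and variance of $\ln L_\vecw$ are the first two derivatives of $\ln M$ in $\lambda$. They equal $N\ln(1+\mu)-Nr/c+k'a$ and $Nr^2/c^2+k''a$. For free weights we use $k'-1+1/c=(1+\lambda)r/c^2$, and for equal weights $k'u-r/c=2\lambda r/(1-\lambda^2r)$. In both cases we find
\begin{equation}\label{id2}
\tilde\EE\ln(L_\vecw/\Pi)=nR+\gamma\sqrt N\,\xi .
\end{equation}
For bounded $\xi$ and $\ln y$, the variable $\ln pL_\vecw$ thus has mean $\gamma\sqrt N\xi+\mathcal O(1)$ and variance $NV(1+o(1))$.

Up to an additive constant, $\ln L_\vecw=-\frac r2(\vecx-\vecw/r)^2$. By \eqref{tilted}, this is $-\frac r{2c}$ times the sum of a $\chi^2_{n-1}$ variable and an independent squared shifted normal variable. The first summand alone shows that the density of $\ln L_\vecw$ is $\mathcal O(N^{-1/2})$, uniformly in $\vecw$. This bounds the bracket in \eqref{onecost}.

For bounded $\xi$, center both summands and divide them by $\sqrt N$. The density of the first converges uniformly to a normal density, and the second converges in law to a normal variable. So the density of their sum converges uniformly to a normal density. Dominated convergence in \eqref{PsiH} gives \eqref{onecost}.

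The first condition in \eqref{good} restricts $H$ to $[-\ln A,\ln A]$, which replaces $\kappa$ by $\kappa_A$. For the other two, \eqref{tilted} shows that $\vecx^2/n$ concentrates at
\begin{equation}\label{sstar}
s_*^2=\frac1c+\frac{(1+\lambda)^2\mu u}{c^2}\ge\frac{1+(1+\lambda)^2\mu}{c}>1+\mu,
\end{equation}
where we used $u\ge c$. Likewise, $(\vecw\cdot\vecx-r\vecx^2)/n$ concentrates at
\begin{equation}
\frac{cs_*^2-1}{1+\lambda}-rs_*^2=\frac{(1-r)s_*^2-1}{1+\lambda}>0 .
\end{equation}
Deviations of fixed size have exponentially small probability. For small enough $\delta$, the last two conditions in \eqref{good} therefore change $\tilde\EE H$ by $o(N^{-1/2})$. \qed

\section{Proof of Theorem \ref{raytheo}}\label{rayapp}
Write $t_j=p_jL_{\vecw_j}$. Let $\mathcal J(\vecx)$ be the set of indices for which \eqref{good} holds at $\vecx$, and let $S(\vecx)=\sum_{j\in\mathcal J(\vecx)}t_j(\vecx)$. Then $S=0$ or $S\ge1/A$. Since $\eta$ is superadditive, it suffices to prove
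\begin{equation}\label{raygoal}
\int\bar f\,\eta(S)\le(1+\varepsilon)\int\bar f\,\phi(F).
\end{equation}
Choose $\theta\in(0,1/A)$ with $(1-A\theta)^{-2}\le1+\varepsilon/2$, and put $S_0=1/(A\theta)$. We call $\vecx$ exceptional if
\begin{equation}
0<S(\vecx)<S_0\quad\text{and}\quad F(\vecx)-S(\vecx)<1-\theta .
\end{equation}
Suppose that $\vecx$ is not exceptional and $S>0$. Then either $S\ge S_0$ and $F-1\ge S-1$, or $F-1\ge S-\theta$. In both cases $F-1\ge(1-A\theta)S$. Since $\eta(t)/t^2$ is decreasing,
\begin{equation}\label{nonexc}
\eta(S)\le(1+\varepsilon/2)\,\phi(F)\quad\text{at all non-exceptional points.}
\end{equation}

Now let $\vecx=s\vece$ be exceptional, with $|\vece|=1$ and $s>0$. We keep the set $\mathcal J=\mathcal J(\vecx)$ fixed and move inward along the ray. For $h\ge0$, define
\begin{equation}
F_h=F((s-h)\vece),\qquad B_h=\sum_{j\notin\mathcal J}t_j((s-h)\vece).
\end{equation}
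By \eqref{Ldef}, for every $j$,
\begin{equation}\label{alongray}
t_j((s-h)\vece)=t_j(\vecx)\exp\big\{-h(\vecw_j\cdot\vece-rs)-rh^2/2\big\}.
\end{equation}
For $j\in\mathcal J$ we combine this with the last condition in \eqref{good}. For the other indices we apply the Cauchy--Schwarz inequality. The result is
\begin{equation}\label{convex}
0\le F_h-B_h\le S_0e^{-\delta h\sqrt n},\qquad B_h^2\le e^{rh^2}B_0B_{2h}.
\end{equation}
Take $h=K/\sqrt n$, with a constant $K$ such that $2S_0e^{-\delta K}\le\theta/8$. If $F_h$ and $F_{2h}$ were both within $\theta/4$ of 1, then \eqref{convex} and $B_0<1-\theta$ would give
\begin{equation}
1-\tfrac58\theta\le B_h^2\le e^{rK^2/n}(1-\theta)(1+\tfrac14\theta)\le e^{rK^2/n}(1-\tfrac34\theta).
\end{equation}
This is false for large $n$. Hence, at every exceptional point,
\begin{equation}\label{witness}
\phi(F_h)+\phi(F_{2h})\ge\phi_0\equiv\min\{\phi(1-\theta/4),\phi(1+\theta/4)\}>0 .
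\end{equation}

Under $\bar f$, the direction $\vece$ is uniform and the radius has density $\rho(s)\propto s^{n-1}e^{-s^2/(2(1+\mu))}$. For $s^2\ge(1+\delta/2)(1+\mu)n$ we have $(\ln\rho)'(s)\le-\delta'\sqrt n$, where $\delta'>0$ depends only on $\delta$ and $\mu$. Exceptional points satisfy the second condition in \eqref{good}. So, for large $n$, they satisfy $\rho(s)\le e^{-\delta'K}\rho(s-ih)$ for $i=1,2$. We integrate \eqref{witness} over the exceptional set and shift the radial variable, which gives
\begin{equation}
\int_{\text{exceptional}}\bar f\,\eta(S)\le\frac{2\eta(S_0)}{\phi_0}\,e^{-\delta'K}\int\bar f\,\phi(F).
\end{equation}
The constants $S_0$, $\phi_0$ and $\delta'$ do not depend on $K$. We can therefore choose $K$ so that the prefactor is at most $\varepsilon/2$. Together with \eqref{nonexc}, this proves \eqref{raygoal}. \qed

\section{Proof of Theorem \ref{rigidtheo}}\label{rigidapp}
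Let $\epsilon_n=e^{-nE+o(n)}$ be an upper bound for $D(f\|\bar f)$. Then $\int(\sqrt f-\sqrt{\bar f})^2\le\epsilon_n$. Put $\bar r=1-r$ and $b=\bar r\vecx^2/2$. Under $\bar f$, the variable $b$ has law $\Gamma$. Under a component with radial variable $a$, it is a scaled noncentral $\chi^2_n$ variable, and
\begin{equation}\label{mgf}
\EE[e^{zb}\,|\,a]=(1-\bar rz)^{-N}\exp\frac{rza}{1-\bar rz},\qquad \operatorname{Re}z<1/\bar r .
\end{equation}

\subsection*{Case (a)}
Let $z_0=1-1/v$, and let $z=z_n$ be any real sequence tending to $z_0$. Put $\theta=rz/(1-\bar rz)$. Then $1-\theta=(1-z)/(1-\bar rz)$ and $\theta\to1-1/u$. Let $Q_z(\cdot|a)$ be the conditional law of $b$, tilted by $e^{zb}$. By \eqref{mgf}, its mean is
\begin{equation}
\frac{\bar rN}{1-\bar rz}+\frac{ra}{(1-\bar rz)^2},
\end{equation}
and its variance is $\mathcal O(N+a)$. At $z=z_0$ and $a=uN$ the mean is $vN$.

Since $z_0v=v-1$, condition (a) allows us to choose $v<v_1<v_2<v_3$ with $z_0v_3-\ln v<2E$. Let $a_*$ be the value of $a$ for which $Q_{z_0}(\cdot|a)$ has mean $v_2N$.

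We write $f-\bar f=2\sqrt{\bar f}(\sqrt f-\sqrt{\bar f})+(\sqrt f-\sqrt{\bar f})^2$. For $i=1,3$ this gives
\begin{equation}
(1-z)^N\Big|\int_{b\le v_iN}e^{zb}(f-\bar f)\Big|\le2\sqrt{\epsilon'_n}+\epsilon'_n,\qquad \epsilon'_n=\epsilon_ne^{zv_3N}(1-z)^N\to0 .
\end{equation}
Also $(1-z)^N\int_{b\le v_iN}e^{zb}\bar f\to1$, since $v_i>v$. With $\rd\tilde P=(1-\theta)^Ne^{\theta a}\rd P$, we obtain
\begin{equation}\label{twocuts}
\int Q_z(b\le v_iN\,|\,a)\,\rd\tilde P(a)\to1,\qquad i=1,3 .
\end{equation}

The noncentral $\chi^2_n$ family has a monotone likelihood ratio in its noncentrality parameter \cite{karlin}. This property is preserved by tilting and by conditioning on $b\le v_3N$, and it implies stochastic monotonicity in $a$. We use it twice.

First, $Q_z(b\le v_3N|a)\ge Q_z(b\le v_3N|a_*)\to1$ for $a\le a_*$. So \eqref{twocuts} with $i=3$ gives $\limsup\tilde P[0,a_*]\le1$. Second, for $a>a_*$,
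\begin{equation}
\frac{Q_z(b\le v_1N\,|\,a)}{Q_z(b\le v_3N\,|\,a)}\le\frac{Q_z(b\le v_1N\,|\,a_*)}{Q_z(b\le v_3N\,|\,a_*)}\to0 .
\end{equation}
So the region $a>a_*$ contributes $o(1)$ to \eqref{twocuts} with $i=1$, and $\liminf\tilde P[0,a_*]\ge1$.

We have shown that $\int_{a\le a_*}e^{\theta a}\rd P\sim(1-\theta)^{-N}$ whenever $\theta\to1-1/u$. Take $\theta=1-1/u+y/(u\sqrt N)$ with $y\in\mathbb R$ fixed. Then $\int_{a\le a_*}e^{y\xi}\Lambda_u\,\rd P\to e^{y^2/2}$. Convergence of moment generating functions implies weak convergence, and \eqref{rigid} follows.

\subsection*{Case (b)}
\emph{Step 1: removing outliers.} Let $\bar b=ra+\bar rN$ be the conditional mean of $b$. By the Berry--Esseen theorem, for large $n$ and all $a$, each of the events $b\ge\bar b$ and $b\le\bar b$ has conditional probability at least $1/3$. Since $f\le2\bar f+2(\sqrt f-\sqrt{\bar f})^2$, it follows that
\begin{equation}
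P(\bar b\ge y)\le6\,\Gamma[y,\infty)+6\epsilon_n,\qquad P(\bar b\le y)\le6\,\Gamma[0,y]+6\epsilon_n .
\end{equation}
Define $y_\pm$ by $\Gamma[0,y_-]=\Gamma[y_+,\infty)=\epsilon_n$. Delete the components with $\bar b\notin[y_-,y_+]$, without renormalizing, and call the results $P_0$ and $f_0$. The deleted weight is at most $24\epsilon_n$, so
\begin{equation}\label{hell}
\big\|\sqrt{f_0}-\sqrt{\bar f}\big\|_2\le6\sqrt{\epsilon_n}=e^{-NE+o(N)} .
\end{equation}
Both tails of $\bar b$ under $P_0$ are everywhere at most 12 times those of $\Gamma$. Hence $\int e^{y\bar b}\rd P_0\le12(1-y)^{-N}$ for all $y<1$. With \eqref{mgf} we obtain, for real $z<\frac12$,
\begin{equation}\label{chi}
\int e^{zb}f_0\le12\,(1-z)^{-N}e^{N\chi(z)},\qquad \chi(z)=\ln\frac{1-z}{1-z-\bar rz}-\frac{\bar rz}{1-\bar rz}.
\end{equation}
As a function of $\bar r\in[0,1]$, the quantity $\chi$ vanishes at $\bar r=0$, and
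\begin{equation}
\frac{\partial\chi}{\partial\bar r}=\frac{z^2(1-\bar r+\bar r^2z)}{(1-z-\bar rz)(1-\bar rz)^2}.
\end{equation}
For $z\le0$ the derivative is at most $z^2(1-\bar r)$. For $z\ge0$ it is nonnegative, and the value of $\chi$ at $\bar r=1$ is $-\ln(1-y)-y$ with $y=z/(1-z)$. Therefore
\begin{equation}\label{chibound}
\chi(z)\le\frac{z^2}2\quad(z\le0),\qquad\quad\chi(z)\le\frac{z^2}{2(1-z)(1-2z)}\quad(0\le z<\tfrac12).
\end{equation}

\emph{Step 2: approximate orthogonality.} Let $\ell_0,\ell_1,\dots$ be the Laguerre polynomials that are orthonormal for $\Gamma$. Their generating function is \cite{szego}
\begin{equation}\label{genf}
G_s(a)=(1-s)^{-N}e^{-as/(1-s)}=\sum_{l\ge0}\binom{N+l-1}{l}^{1/2}\ell_l(a)\,s^l,\qquad|s|<1 .
\end{equation}
Direct substitution and \eqref{mgf} give
\begin{equation}\label{algebra}
G_sG_t=(1-st)^{-N}G_{r\zeta},\qquad \EE[G_\zeta(b)\,|\,a]=G_{r\zeta}(a),\qquad\text{where }\zeta=\frac{s+t-2st}{r(1-st)} .
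\end{equation}
Choose $\vartheta'\in(\vartheta,\frac1{23}]$ with $\vartheta'\ln(12/r^2)<E$. Put $m=\lfloor\vartheta'N\rfloor$ and $\tau=r\sqrt{\vartheta'/12}$, so that $\tau<0.031$. For complex $s,t$ with $|s|=|t|=\tau$,
\begin{equation}
|\zeta|\le\zeta_0\equiv\frac{2\tau}{r(1-\tau)},\qquad\zeta_0\le\frac18,\qquad\zeta_0^2\le4.3\,\frac{\tau^2}{r^2}.
\end{equation}
We have $|G_\zeta(b)|^2=|1-\zeta|^{-2N}e^{zb}$ with $z=-2\operatorname{Re}\frac{\zeta}{1-\zeta}$, and $z$ lies between $-\frac{2\zeta_0}{1-\zeta_0}$ and $\frac{2\zeta_0}{1+\zeta_0}$. By \eqref{chibound},
\begin{equation}
\chi(z)\le\frac{2\zeta_0^2}{(1-\zeta_0)(1-3\zeta_0)}\le4\zeta_0^2 .
\end{equation}
Since $|1-\zeta|^2(1-z)=1-|\zeta|^2$, Equation \eqref{chi} shows that both $\int|G_\zeta(b)|^2f_0$ and $\int|G_\zeta(b)|^2\bar f$ are at most $12(1-\zeta_0^2)^{-N}e^{4N\zeta_0^2}$. Now \eqref{algebra}, \eqref{hell} and the Cauchy--Schwarz inequality give
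\begin{align}
\Big|\int G_sG_t\,\rd(P_0-\Gamma)\Big|&=|1-st|^{-N}\Big|\int G_\zeta(b)(f_0-\bar f)\Big|\nonumber\\
&\le\exp N\Big[-E+\frac{\tau^2}{1-\tau^2}+\frac{\zeta_0^2}{2(1-\zeta_0^2)}+2\zeta_0^2+o(1)\Big]\nonumber\\
&\le\exp N\big[-E+\vartheta'+o(1)\big].
\end{align}
In the last line we used $r\le\frac12$, by which the three middle terms add up to at most $(0.26+2.51\cdot4.3)\tau^2/r^2<12\tau^2/r^2=\vartheta'$.

We extract the coefficient of $s^it^j$ by Cauchy's formula and use $\binom{N+l-1}{l}\ge N^l/l!$. The sequence $l!/(N\tau^2)^l$ is log-convex, so its maximum over $0\le l\le m$ is attained at an endpoint. By Stirling's formula the maximum is $(12/(er^2))^{\vartheta'N}e^{o(N)}$. Hence
\begin{equation}\label{gram}
\max_{i,j\le m}\Big|\int\ell_i\ell_j\,\rd P_0-\delta_{ij}\Big|\le\exp N\big[-E+\vartheta'\ln(12/r^2)+o(1)\big],
\end{equation}
which is exponentially small.

\emph{Step 3: localization at $a\approx uN$.} With $t=(u-1)/(u+1)$, we have $\Phi\equiv\sqrt{\Lambda_u}=(1-t^2)^{N/2}G_{-t}$. By \eqref{genf}, the squared Laguerre coefficients of $\Phi$ form a negative binomial distribution with mean $Nt^2/(1-t^2)=\vartheta N$. Fix $\vartheta''\in(\vartheta,\vartheta')$. By the Chernoff bound there is $\alpha>0$ such that the $l$-th coefficient has modulus at most $e^{-\alpha l}$ for all $l>\vartheta''N$. Let $\Phi_0$ be the part of the expansion with $l\le\vartheta''N$.

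Fix an integer $i\ge0$. The three-term recurrence gives $\|\xi^i\ell_l\|_{L^2(\Gamma)}=\mathcal O((N+l)^i)$, so $\|\xi^i(\Phi-\Phi_0)\|_{L^2(\Gamma)}\to0$. For large $n$, the polynomials $\Phi_0$ and $\xi^i\Phi_0$ have degree at most $m$ and bounded norm in $L^2(\Gamma)$. So \eqref{gram} gives
\begin{equation}
\int\xi^i\Phi_0^2\,\rd P_0=\int\xi^i\Phi_0^2\,\rd\Gamma+o(1)=\int\xi^i\,\rd\Gamma_u+o(1)\to\EE\,\Xi^i .
\end{equation}
By the method of moments, the distribution of $\xi$ under the positive measure $\Phi_0^2\,\rd P_0$ converges weakly to that of $\Xi$.

It remains to replace $\Phi_0^2$ by $\Lambda_u$, which requires a pointwise estimate. Let $\rho$ now denote the density of $\Gamma$. We have $\int a\,\ell_l'(a)^2\,\rd\Gamma=l$, and $|(\sqrt\rho)'|\le\frac12\sqrt\rho$ on $[N,\infty)$. Hence, for $a\ge N$,
\begin{equation}
\ell_l(a)^2\rho(a)\le2\int_N^\infty|\ell_l\sqrt\rho|\,|(\ell_l\sqrt\rho)'|\le1+2\sqrt{l/N}.
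\end{equation}
So $|\Phi-\Phi_0|\sqrt\rho$ is exponentially small, uniformly on $[N,\infty)$. For bounded $\xi$ and large $n$ we have $a\ge N$, and $\Phi^2\rho$, which is the density of $\Gamma_u$, is of order $N^{-1/2}$. Thus $\Phi_0^2/\Lambda_u\to1$ uniformly on the support of $\psi$. It follows that $\int\psi(\xi)\Lambda_u\,\rd P_0\to\EE\psi(\Xi)$. Since $P\ge P_0$, this proves \eqref{rigid}. \qed

\section{Proof of Lemma \ref{sumlemma}}\label{sumapp}
Let $F=\sum_jt_j$. Jensen's inequality and $\ln(1+t)\ge2t/(2+t)$ give
\begin{equation}
\EE\phi(F)=\sum_j\EE[t_j\ln F]\le\sum_j\EE[t_j\ln(1+t_j)]\le2d .
\end{equation}
This settles the case $d>\frac1{12}$, so assume $d\le\frac1{12}$. We use the representation
\begin{equation}
\phi(t)=\int_0^\infty\big(e^{-st}-e^{-s}+s(t-1)e^{-s}\big)\frac{\rd s}{s^2}.
\end{equation}
It holds because both sides have second derivative $1/t$ and vanish, together with their first derivative, at $t=1$. Put $\omega(s)=\sum_j\EE[e^{-st_j}-1+st_j]$. Then $d=\int_0^\infty e^{-s}\omega(s)s^{-2}\rd s$. By independence, $\EE e^{-sF}\le e^{-s+\omega(s)}$. Hence
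\begin{equation}\label{remainder}
\EE\phi(F)\le d+\int_0^\infty e^{-s}\big(e^{\omega(s)}-1-\omega(s)\big)\frac{\rd s}{s^2}.
\end{equation}
From $e^{-y}-1+y\le\min(y,y^2)$ and $\min(t,t^2)\le3\eta(t)$ we get $\omega(s)\le3d(s+s^2)$.

Let $s_0=1/(12d)$. For $s\le s_0$ we have $\omega(s)\le s/2$, so the integrand in \eqref{remainder} is at most $\frac92d^2(1+s)^2e^{-s/2}$. The function $s-\omega(s)=\sum_j\EE[1-e^{-st_j}]$ is increasing, so for $s>s_0$ the integrand is at most $e^{-s_0/2}s^{-2}$. Both ranges contribute $\mathcal O(d^2)$. \qed

\section{Proof of Proposition \ref{randprop}}\label{randapp}
In this appendix, $K$ denotes constants that do not depend on $n$. For fixed $\vecx$, the variables $t_j=p_jL_{\vecw_j}(\vecx)$ are independent and $\sum_j\EE t_j=1$. Let $d(\vecx)$ be as in Lemma \ref{sumlemma}. Lemma \ref{onelemma} with $y=z_n/\varpi(\xi)$, including the uniform bound on the bracket, gives
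\begin{equation}
\int\bar f\,d=q\,\EE\Psi(p_1,\vecw_1)\sim T(\varpi).
\end{equation}
Note that $T(\varpi)$ is of order $n^{-1/2}e^{-nE}$.

\emph{The error term.} Let $\mathcal P$ be the joint law of a centered Gaussian $\vecw$ with covariance $\mu\mathbf 1$ and of $\vecx=\vecw+\vecz$, with $\vecz$ independent and standard normal. Define $\mathcal Q$ by
\begin{equation}
\frac{\rd\mathcal Q}{\rd\mathcal P}=\frac1Z\left(\frac{L_\vecw(\vecx)}{q\Pi(\vecw)}\right)^{\lambda}.
\end{equation}
By \eqref{id1}, $\mathcal Q$ is the probability law under which $\vecw$ is centered Gaussian with covariance $\mu u\mathbf 1$ and $\vecx$ is given by \eqref{tilted}. Its $\vecx$-marginal $f_*$ is centered Gaussian with covariance $s_*^2\mathbf 1$; see \eqref{sstar}. Since $\eta(t)\le Kt^{1+\lambda}$ and $\varpi$ is bounded below,
\begin{equation}\label{dbound}
\bar f(\vecx)\,d(\vecx)\le KZf_*(\vecx).
\end{equation}
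Both $\mathcal P$ and $\mathcal Q$ are $n$-fold products of fixed bivariate Gaussian laws, and \eqref{id2} gives $D(\mathcal Q\|\mathcal P)=nE$. Their density ratio is not a function of $\vecx$ alone, so the data processing inequality is strict: $D(f_*\|\bar f)=nE'$ with $E'<E$.

Outside a set of exponentially small $f_*$-probability we have $\ln(f_*/\bar f)\le n(E+E')/2$, and then $d(\vecx)$ is exponentially small by \eqref{dbound}. Using \eqref{dbound} once more, we see that $Z^{-1}\int\bar f\,d\min(d,1)$ is exponentially small. Lemma \ref{sumlemma} now gives the first claim.

\emph{Normalization.} The variables $U=\sum_jp_j$ and $U'=\sum_jp_j\vecw_j^2/(n\mu)$ have mean 1. For equal weights, $U=1$ and $\operatorname{Var}U'=1/(Nq)$, and we have assumed $R>2E$. For free weights, both variances are at most
\begin{equation}
\frac Kq\int\Big(1+\frac{a^2}{N^2}\Big)\frac{\rd\Gamma}{\Lambda_c}\le\frac Kq\Big(\frac{c^2}{2c-1}\Big)^N,
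\end{equation}
and we have
\begin{equation}
\ln\frac{c^2}{2c-1}\le\frac{\lambda^2r^2}{2c-1}<2E,\qquad 2R\ge\frac{(1+\lambda)r}{c}+\frac{\lambda r}{c}\ge6E .
\end{equation}
In both cases the standard deviations of $U$ and $U'$ are exponentially smaller than $e^{-nE}$. So there is a realization with
\begin{equation}
\int\bar f\,\phi(F)+n^2|U-1|+n^2|U'-1|\le(1+o(1))\,T(\varpi).
\end{equation}
Let $f=\bar fF/U$, which is a mixture \eqref{mix}. From $\int\bar f\phi(F)=U\,D(f\|\bar f)+\phi(U)$ we get $D(f\|\bar f)\le(1+o(1))T(\varpi)$. The power of $f$ is $n\mu U'/U=n\mu+o(T(\varpi))$. By \eqref{gapD}, $h_{\rm G}-h(f)\le(1+o(1))T(\varpi)$.

If the power exceeds $n\mu$, we shrink all means by a common factor so that \eqref{power} holds with equality. When the means are multiplied by $\sqrt s$, the derivative of the entropy in $s$ is half the minimum mean-square error of estimating the unscaled mean from $\vecx$ \cite{GSV}. This is at most half the unscaled power. Shrinking therefore lowers the entropy by at most half the excess power, which is $o(T(\varpi))$. \qed

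\end{document}
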